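\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[section]{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\M}{M}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newcommand{\hardTheorem}{Given a prime $p$ and a system of quadratic equations over $\Fp$, one can construct in deterministic polynomial time a topologically nilpotent matrix that deflates at precision $2$ if and only if the system has a solution in $\Fp$. Consequently, for every fixed $N\geq 2$, deciding whether an $n\times n$ matrix deflates at precision $N$ is NP-complete, and Problem~\ref{prob} with $g=0$ is NP-hard. Both statements hold for every fixed prime, and also when $p$ is part of the input and $p>\max\{n,5\}$.}

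\newcommand{\easyTheorem}{There is a Las Vegas polynomial time algorithm which, given any $M\in\M_n(\Zp)$ with error $O(p^N)$, computes $U\in\GL_n(\Zp)$ and a block upper triangular integer matrix $T$ such that $MU=UT+O(p^N)$ and each diagonal block of size $d$ is irreducible at precision $N+g(d)$, where
\[ g(d):=v_p(d)+\left\lceil \frac{5}{p-1}\right\rceil . \]
At that precision the block also determines, up to isomorphism, the field generated by one of its eigenvalues. In particular, $\lfloor\log_p n\rfloor+5$ guard digits always suffice, and one guard digit suffices if $p>\max\{n,5\}$.}

\newcommand{\approxTheorem}{\leavevmode
\begin{enumerate}[(a)]
\item There is a Las Vegas polynomial time algorithm which, given $M\in\M_n(\Zp)$ with error $O(p^{3N+1})$, either deflates $M$ at precision $N$ or proves that $M$ is irreducible at precision $3N+1$.
\item Fix a prime $p$ and an integer $\tau\geq0$. Given $M$, and $N>\tau$ in unary, it is NP-hard to distinguish the case that $M$ deflates at precision $N$ from the case that $M$ is irreducible at precision $N-\tau$.
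\end{enumerate}}

\begin{document}
\title{Guard digits and the complexity of $p$-adic block Schur forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $p$-adic matrix is in block Schur form if it is block triangular and its diagonal blocks have irreducible characteristic polynomials. For an integral $n\times n$ matrix known modulo $p^N$, we ask for a block Schur form modulo $p^N$ whose blocks stay irreducible whatever their unknown digits are. We prove that finding one is NP-hard for every prime $p$ and every $N\geq2$, and also when $p>n$. The reason is that any system of quadratic equations over $\Fp$ can be encoded in the question of whether one matrix is block triangularizable modulo $p^2$. In contrast, there is a Las Vegas polynomial time algorithm for all matrices if the algorithm may append at most $\log_p n+5$ digits of its own choosing to the blocks. When $p>\max\{n,5\}$ a single digit is enough, so in this range the threshold is exact.
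\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Most eigenvalue algorithms work by deflation. They look for a change of basis that makes a lower left block vanish at the working precision, and then treat the diagonal blocks separately. Over the complex numbers this ends with a triangular matrix, and over the reals with blocks of size at most two. Over $\Qp$, blocks of any size can remain, and an algorithm has to recognize when to stop.

The precision of characteristic polynomials and eigenvalues of $p$-adic matrices was analysed by Caruso, Roe and Vaccon \cite{CRV}, and Kulkarni \cite{Kul} adapted the $QR$-algorithm to $\Qp$. Kulkarni and Vaccon \cite{KV} then posed the problem of computing, from $M+O(p^N)$, a relation $MU=UT+O(p^N)$ with $T$ in \emph{block Schur form}. This means that $T$ is block upper triangular and that its diagonal blocks have irreducible characteristic polynomials. They solve the problem in $O(n^3\log N)$ operations when the characteristic polynomial modulo $p$ is square-free and split. For other matrices their blocks may be reducible. The main obstacle is the class of \emph{topologically nilpotent} matrices, those that are nilpotent modulo $p$.

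One can always fill in the unknown digits of $M$, compute the characteristic polynomial exactly, and factor it over $\Qp$. However, the irreducibility of the resulting blocks may then depend on digits far beyond the $N$-th. In the interval model of precision used in \cite{KV}, a block stands for all the matrices that agree with it in the recorded digits. We therefore ask for a conclusion that holds for all of them.

\begin{definition}
Let $M\in\M_n(\Zp)$ and $N\geq1$. A \emph{lift} of $M+O(p^N)$ is an element of $M+p^N\M_n(\Zp)$. We say that $M$ is \emph{irreducible at precision $N$} if the characteristic polynomial of every lift is irreducible over $\Qp$. We say that $M$ \emph{deflates at precision $N$} if, for some $U\in\GL_n(\Zp)$, the matrix $U^{-1}MU$ is block upper triangular modulo $p^N$ with at least two diagonal blocks.
\end{definition}

Exactly one of these two alternatives holds (Lemma~\ref{lem:lifts}). This article is about the following certified form of the problem of Kulkarni and Vaccon.

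\begin{problem}\label{prob}
Given $M\in\M_n(\Zp)$ with error $O(p^N)$, compute $U\in\GL_n(\Zp)$ and a block upper triangular $T$ such that $MU=UT+O(p^N)$ and every diagonal block of $T$ is irreducible at precision $N+g$.
\end{problem}

We call $g$ the number of \emph{guard digits}. The algorithm is free to choose these digits of $T$. Equivalently, input and output have the same precision, and the algorithm may commit a backward error in the last $g$ digits. A solution with $g=0$ always exists, since one can deflate for as long as it is possible. Our first theorem says that such a solution is hard to find, already at two digits of precision.

\begin{theorem*}[\ref{thm:hard}]
\hardTheorem
\end{theorem*}

The bound $N\geq2$ is optimal, because for $N=1$ it is enough to factor a polynomial over $\Fp$. Our second theorem says that very few guard digits remove the difficulty.

\begin{theorem*}[\ref{thm:easy}]
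\easyTheorem
\end{theorem*}

Thus for $p>\max\{n,5\}$, exact deflation is NP-hard and a single guard digit gives polynomial time. The algorithm is simple. It changes one entry of a block, located by means of the resolvent, and it picks the new value that minimizes the valuation of the discriminant.

Like any backward stable method, this algorithm makes a statement about a matrix near $M$. It may return a single block even though $M$ deflates. If no digit may be changed, we can still bound the loss of precision independently of the dimension, but an additive bound is NP-hard to achieve.

\begin{theorem*}[\ref{thm:approx}]
\approxTheorem
\end{theorem*}

The closest earlier work concerns companion matrices, for which deflating at precision $N$ is the same as factoring a polynomial modulo $p^N$. Von zur Gathen and Hartlieb \cite{GH} treat the case where $N$ exceeds the valuation of the discriminant. Dwivedi, Mittal and Saxena \cite{DMS} give a randomized polynomial time algorithm for $N\leq4$. Theorem~\ref{thm:hard} shows that general matrices behave differently. The mechanism is that the characteristic polynomial depends non-linearly on the unknown digits, which the first order analysis of \cite{CRV} does not see. The classification of matrices modulo $p^2$ up to similarity is known to be wild (see \cite{PSS}), but wildness gives no complexity bound by itself.

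Some of our tools have archimedean relatives. The reduction passes through families $B_0+X\Delta Y$ of the kind studied in static output feedback, where several problems over the reals are NP-hard \cite{BT,Fu}. Spending the backward error to separate eigenvalues is the idea of pseudospectral shattering \cite{BGKS}, and the discriminant along a line of rank one perturbations is used for complex matrices in \cite{Col}. We use no results from these four papers.

The article is organized as follows. Section~\ref{sec:background} collects background. In Section~\ref{sec:certify} we show how to certify a single block, with and without changing its digits. In Section~\ref{sec:encode} we encode systems of equations in deflation problems. Section~\ref{sec:main} gives the main algorithm and proves the three theorems. Section~\ref{sec:practical} discusses their limits.

\subsection{Notation}

The field $K$ is either $\Qp$, with uniformizer $\pi=p$, or $\Fp(\!(\pi)\!)$. The second case is only needed in Section~\ref{sec:encode}. We write $\OO$ for the ring of integers of $K$, and we use the terms of the introduction for matrices over $\OO$. The valuation $v$ is extended to an algebraic closure $\overline K$, with $v(\pi)=1$. For $K=\Qp$ we also denote it by $v_p$. The valuation of a vector or a matrix is the minimum over its entries. The characteristic polynomial of $B$ is $\chi_B$, and the standard basis vectors are $e_i$.

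Polynomial time refers to bit operations, with the precision $N$ counted in unary and the prime $p$ in binary. A Las Vegas algorithm always returns a correct answer, and its expected running time is polynomial.

\section{Background}\label{sec:background}

\subsection{Deflation and lifts}

Deflating $M$ at precision $N$ amounts to finding a non-zero proper direct summand of $(\OO/\pi^N)^n$ that is stable under $M$. The following is a variant of \cite[Lemma~3.0.1]{KV}.

\begin{lemma}\label{lem:lifts}
A matrix $M\in\M_n(\OO)$ deflates at precision $N$ if and only if some lift of $M+O(\pi^N)$ has a reducible characteristic polynomial.
\end{lemma}

\begin{proof}
If $U^{-1}MU\equiv T \pmod{\pi^N}$ with $T$ block triangular, then $UTU^{-1}$ is such a lift. Conversely, let $f$ be a proper factor of $\chi_{M'}$ for a lift $M'$. A non-zero vector of $\ker f(M')$ generates an $M'$-stable subspace of dimension at most $\deg f$. Its intersection with $\OO^n$ is a stable direct summand.
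\end{proof}

\subsection{Discs and Galois conjugation}

For $\theta\in\overline K$ and $\rho\in\mathbb Q$, let $D=D(\theta,\rho):=\{\beta\in\overline K: v(\beta-\theta)\geq\rho\}$. The \emph{Gauss valuation} of this closed disc is
\[
w_D\Big(\sum_k c_k(t-\theta)^k\Big):=\min_k\,\big(v(c_k)+k\rho\big).
\]
It is independent of the choice of centre, and it extends to a valuation on $\overline K(t)$. Fix $\varpi$ with $v(\varpi)=\rho$. The \emph{reduction} $\bar f\in\overline{\mathbb F}_p[z]$ of a non-zero polynomial $f$ on $D$ is the residue of $f(\theta+\varpi z)/c$, where $v(c)=w_D(f)$. The fibres of the map sending $\beta\in D$ to the residue of $(\beta-\theta)/\varpi$ are open discs, called the \emph{residue classes} of $D$.

The following standard facts are checked on linear factors (see \cite[Chapter~6]{Rob}). The roots of $\bar f$, with multiplicities, are the residue classes of the roots of $f$ in $D$. For $\beta\in D$ we have $v(f(\beta))\geq w_D(f)$, with equality exactly when $f$ has no root in the class of $\beta$. The function $\rho\mapsto w_{D(\theta,\rho)}(f)$ is continuous and piecewise linear, and its left slope is the number of roots of $f$ in $D(\theta,\rho)$.

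We write $f_1\sim f_2$ on $D$ if $w_D(f_1-f_2)>w_D(f_2)$. This relation is compatible with products. Polynomials with $f_1\sim f_2$ have the same reduction, and hence the same number of roots in each residue class.

\begin{lemma}\label{lem:count}
Let $\chi\in\Qp[t]$ be monic and irreducible of degree $d$. Let $D$ be an open or closed disc that contains exactly $l\geq1$ of its roots. Then $l$ divides $d$, and for non-zero $f\in\Qp[t]$ the following hold.
\begin{enumerate}[(a)]
\item If $\deg f<d$, then $f$ has fewer than $l$ roots in $D$.
\item If $f$ is irreducible, then it has either no root or exactly $l\deg f/d$ roots in $D$.
\item If $D$ is closed and $f=q\chi+r$ with $\deg r<d$, then $w_D(f)=\min\{w_D(q\chi),w_D(r)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Galois group acts by isometries, so the distinct conjugates of $D$ are disjoint. A polynomial over $\Qp$ has the same number of roots in each of them. If an irreducible polynomial has a root in $D$, then all its roots lie in conjugates of $D$. Applied to $\chi$, this shows that there are $d/l$ conjugates, and (a) and (b) follow. If (c) failed, we would have $r\sim -q\chi$ on $D$. Then $r$ would have at least $l$ roots in $D$, contrary to (a).
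\end{proof}

\subsection{Exact subroutines}

We use two known algorithms for exact polynomials.

\begin{lemma}\label{lem:exact}
The following tasks can be done in Las Vegas polynomial time.
\begin{enumerate}[(a)]
\item Given $B\in\M_d(\Z)$ and $N$, decide whether $\chi_B$ is irreducible over $\Qp$, and if it is not, deflate $B$ at precision $N$.
\item Let $\chi\in\Z[t]$ be monic of degree $d$, irreducible over $\Qp$ and reducible modulo $p$, and let $\theta$ be a root. Compute a monic $\phi\in\Z[t]$, irreducible over $\Qp$, such that $\deg\phi$ is a proper divisor of $d$ and some root of $\phi$ is at least as close to $\theta$ as every element of $\overline{\mathbb Q}_p$ of degree less than $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\chi_B$ is not square-free, we follow the proof of Lemma~\ref{lem:lifts} in exact rational arithmetic, taking for $f$ the square-free part of $\chi_B$. Otherwise put $\delta:=v(\disc\chi_B)$. The algorithm of Cantor and Gordon \cite{CG} computes the irreducible factors of $\chi_B$ over $\Qp$ modulo $p^{N+\delta}$ in Las Vegas polynomial time. Suppose that $f$ is a proper factor. Then $f(B)$ has rank $d-\deg f$, and the sum of its principal minors of that size is $\pm\Res(f,\chi_B/f)$, which has valuation at most $\delta$. So the non-zero invariant factors of $f(B)$ have valuation at most $\delta$. A Smith form modulo $p^{N+\delta}$ therefore gives the stable summand $\ker f(B)$ modulo $p^N$.

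(b) These are properties of the last member of an Okutsu frame of $\chi$. The Montes algorithm computes such a frame \cite{GMN}, and it runs in polynomial time \cite{BNS}.
\end{proof}

\subsection{Problematic examples}

\begin{example}[An arbitrary lift may need many guard digits]
For odd $k\geq N$, the matrix $\left[\begin{smallmatrix}0&p^k\\1&0\end{smallmatrix}\right]$ is a lift of $\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]+O(p^N)$ with an irreducible characteristic polynomial. It is irreducible at precision $k+1$, but it deflates at precision $k$.
\end{example}

\begin{example}[The characteristic polynomial loses a factor of $n$]
Let $C\in\M_n(\Zp)$, with $n\geq2$ and $\chi_C$ irreducible modulo $p$. Then $B:=p^{N-1}C$ is irreducible at precision $N$. Yet $t$ divides $\chi_B$ modulo $p^{n(N-1)}$. A test that looks only at $\chi_B$, with the same precision on all coefficients, needs about $nN$ digits.
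\end{example}

\section{Certifying a block}\label{sec:certify}

Throughout this section we fix $N\geq1$ and $B\in\M_d(\Z)$, with $d\geq2$. We assume that $\chi:=\chi_B$ is irreducible over $\Qp$. Let $\theta$ be a root of $\chi$, and let $R:=(tI-B)^{-1}$ be the resolvent.

\subsection{The pivot entry}

The entries of $\chi R$ are integer polynomials of degree less than $d$. Hence $w_{D(\theta,\rho)}(R)$ is non-negative at $\rho=0$ and tends to $-\infty$ as $\rho\to\infty$.

\begin{definition}
Let $\rho>0$ be the least number with $w_{D(\theta,\rho)}(R)=-N$. Put $D:=D(\theta,\rho)$ and $w:=w_D$. A \emph{pivot} is a pair $(i,j)$ with $w(R_{ij})=-N$. For a fixed pivot, we put
\[
E:=p^Ne_je_i^T,\qquad a:=p^N\chi R_{ij}\in\Z[t],\qquad \chi_c:=\chi_{B+cE}=\chi-ca .
\]
\end{definition}

A pivot can be found in polynomial time. Indeed, the Gauss valuations centred at $\theta$ are determined by the valuations of Taylor coefficients at $\theta$, and $v(f(\theta))=v(\Res(\chi,f))/d$ for $f\in\Z[t]$.

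We have $w(a)=w(\chi)$, and we normalize the reductions $\bar\chi$ and $\bar a$ on $D$ by the same constant. Lemma~\ref{lem:count}(a) gives $\deg\bar a<\deg\bar\chi$.

\begin{lemma}\label{lem:pivot}
\leavevmode
\begin{enumerate}[(a)]
\item If $B_1$ and $B_2$ are lifts of $B+O(p^N)$ that agree modulo $p^{N+g}$, then $w(\chi_{B_1}-\chi_{B_2})\geq w(\chi)+g$.
\item If $\chi_1$ is irreducible, then $\bar\chi$ and $\bar a$ are coprime.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1,2$ we have $\chi_{B_k}/\chi=\det(I-R(B_k-B))$. The two matrices on the right have entries in the valuation ring of $w$, and they are congruent modulo $p^g$. This proves (a).

Suppose that $\bar\chi$ and $\bar a$ have a common root, of multiplicities $l$ and $l'$ respectively. Lemma~\ref{lem:count}(a), applied to the corresponding residue class, gives $l'<l$. So $\bar\chi-\bar a$ vanishes there to order exactly $l'$. Then $\chi_1$ has $l'$ roots in this class, with $0<l'<l$. By Lemma~\ref{lem:count}(b), it is reducible.
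\end{proof}

\subsection{Choosing the guard digits}

\begin{proposition}\label{prop:guard}
Let $c\in\{0,1,\ldots,2d-2\}$ minimize $v(\disc\chi_c)$, and suppose that $\chi_1$ and $\chi_c$ are irreducible. Put $g:=v(d)+\lceil5/(p-1)\rceil$. Then the characteristic polynomial of every lift of $B+cE+O(p^{N+g})$ is irreducible and defines the same field as $\chi_c$.
\end{proposition}

\begin{proof}
Let $W:=\chi'a-\chi a'$. This polynomial is non-zero, and it equals $\chi_b'a-\chi_ba'$ for every $b$.

\emph{Step 1: a root of $\chi_c$ is far from the roots of $W$.} Let $b\in\overline{\mathbb Q}_p$ be integral. The polynomial $\bar\chi-\bar b\bar a$ has the same degree as $\bar\chi$, and it is coprime to $\bar a$ by Lemma~\ref{lem:pivot}(b). The same holds on each conjugate of $D$. Hence all $d$ roots $\beta$ of $\chi_b$ lie in conjugates of $D$, and they satisfy $v(a(\beta))=w(a)$. It follows that
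\begin{equation}\label{eq:deriv}
v(\chi_b'(\beta))=v(W(\beta))-w(a).
\end{equation}
By coprimality, a given residue class contains a root of $\chi_b$ for at most one value of $\bar b$. So for all but finitely many $\bar b$, no root of $\chi_b$ shares its class with a root of $W$. For these $b$ we have $v(\disc\chi_b)=d\,(w(W)-w(a))$.

Now $\disc\chi_b$ is an integer polynomial in $b$ of degree at most $2d-2$. We have just shown that one of its coefficients has valuation at most $d\,(w(W)-w(a))$. By Newton interpolation, $(2d-2)!$ times any coefficient is an integer combination of the values at $0,\ldots,2d-2$. Therefore
\[
v(\disc\chi_c)\leq d\,(w(W)-w(a))+v\big((2d-2)!\big)<d\Big(w(W)-w(a)+\frac2{p-1}\Big).
\]
Let $\beta\in D$ be a root of $\chi_c$. Since $\chi_c$ is irreducible, $v(\disc\chi_c)=d\,v(\chi_c'(\beta))$. With \eqref{eq:deriv}, this gives
\[
0\leq\epsilon:=v(W(\beta))-w(W)<\frac2{p-1}.
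\]

\emph{Step 2: the expansion at $\beta$.} The polynomial $a(\beta+\varpi z)/a(\beta)$ has integral coefficients and constant term $1$. It is therefore a unit among integral power series, and
\[
F(z):=\frac{\chi_c}{a}(\beta+\varpi z)=\sum_{k\geq1}b_kz^k
\]
has integral coefficients. Put $\omega:=\min_kv(kb_k)$. From $F'=\varpi\,(W/a^2)(\beta+\varpi z)$ we get $\omega=\rho+w(W)-2w(a)$ and $v(b_1)=\omega+\epsilon$. Let $l$ be the number of roots of $\chi_c$ in the residue class of $\beta$. Then $b_l$ is a unit, and $l$ divides $d$ by Lemma~\ref{lem:count}. So $\omega\leq v(d)$, and
\[
\omega+2\epsilon+\frac1{p-1}<g.
\]

\emph{Step 3: isolating the root.} We use the estimate behind the $p$-adic Rolle theorem \cite{Rob}. Choose a rational $\kappa$ with $\epsilon+\frac1{p-1}<\kappa<g-\omega-\epsilon$. Since $v(k)\leq(k-1)/(p-1)$, for $k\geq2$ we have
\[
v(b_k)+k\kappa\geq\omega+\kappa+(k-1)\Big(\kappa-\frac1{p-1}\Big)>v(b_1)+\kappa .
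\]
Let $\tilde\chi$ be the characteristic polynomial of a lift of $B+cE+O(p^{N+g})$. By Lemma~\ref{lem:pivot}(a), the series $(\tilde\chi/a)(\beta+\varpi z)$ is congruent to $F$ modulo $p^g$. Moreover $g>v(b_1)+\kappa$. So in both series the linear term strictly dominates the others at $v(z)=\kappa$. Hence each of $\chi_c$ and $\tilde\chi$ has exactly one root in $D_0:=D(\beta,\rho+\kappa)$. Call these roots $\beta$ and $\tilde\beta$.

A Galois automorphism that fixes one of them preserves $D_0$, so it fixes the other. Thus $\Qp(\tilde\beta)=\Qp(\beta)$. This field has degree $d$, so $\tilde\chi$ is irreducible.
\end{proof}

\subsection{Certifying without changing any digit}

If $\chi$ is irreducible modulo $p$, then $B$ is irreducible at precision $1$. Otherwise, let $\phi$ be the polynomial of Lemma~\ref{lem:exact}(b). The matrix $\phi(B)$ is non-zero, and we put
\[
\nu:=v(\phi(B)),\qquad B^\ast:=B+p^{-\nu}E\,\phi(B).
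\]
This is an integer lift of $B+O(p^N)$.

\begin{proposition}\label{prop:three}
If $\chi_1$ and $\chi_{B^\ast}$ are irreducible, then $B$ is irreducible at precision $3N+1$.
\end{proposition}

\begin{proof}
Put $g:=2N+1$ and $m:=\deg\phi\leq d/2$. Suppose that a lift of $B+O(p^{N+g})$ has a reducible characteristic polynomial $\tilde\chi$. Let $D'\subsetneq D$ be the closed disc centred at $\theta$ whose Gauss valuation $w'$ satisfies $w'(\chi)=w(\chi)+g$. By Lemma~\ref{lem:pivot}(b), the polynomial $a$ has no root in the residue class of $\theta$ in $D$. So $a$ has no root in $D'$, and $w'(a)=w(\chi)$.

Lemma~\ref{lem:pivot}(a) gives $w'(\tilde\chi-\chi)\geq w(\tilde\chi-\chi)\geq w'(\chi)$. By Lemma~\ref{lem:count}(a), the reduction of $\tilde\chi-\chi$ on $D'$ has smaller degree than that of $\chi$. So $\tilde\chi$ has a root in $D'$. This root has degree less than $d$, and therefore $\phi$ also has a root in $D'$. By Lemma~\ref{lem:count}(b), in every disc between $D'$ and $D$ the polynomial $\phi$ has $m/d$ times as many roots as $\chi$. Comparing slopes, we obtain
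\[
w'(\phi)=w(\phi)+gm/d .
\]

Let $S:=(\phi(t)I-\phi(B))R$, which is a polynomial matrix. The identity
\[
\phi\cdot\chi R=S\chi+\phi(B)\,\chi R
\]
is the entrywise Euclidean division of $\phi\cdot\chi R$ by $\chi$. Lemma~\ref{lem:count}(c) gives $w(S)\geq w(\phi)-N$ and $w(\phi(B)\chi R)\geq w(\phi)+w(\chi)-N$. The quotient of $t\,\phi(B)\chi R$ by $\chi$ is $\phi(B)$, and $w(t)\geq0$. A second application of Lemma~\ref{lem:count}(c) thus gives $\nu\geq w(\phi)-N$.

Since $B^\ast-B$ has rank at most one,
\[
\chi_{B^\ast}=\chi-p^{N-\nu}\big(\phi(B)\chi R\big)_{ij}=\chi+p^{N-\nu}S_{ij}\chi-p^{-\nu}\phi a .
\]
Put $\delta:=w(\phi)-\nu\leq N$. On the three terms on the right, $w'-w(\chi)$ takes the value $g$, a value at least $\delta+g$, and the value $\delta+gm/d$. The last is strictly the smallest, because $\delta+gm/d\leq N+g/2<g$. So $\chi_{B^\ast}\sim-p^{-\nu}\phi a$ on $D'$, and $\chi_{B^\ast}$ has as many roots in $D'$ as $\phi$ has. This number is positive, and smaller than the number of roots of $\chi$ in $D'$. By Lemma~\ref{lem:count}(b), the polynomial $\chi_{B^\ast}$ is reducible, which is a contradiction.
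\end{proof}

\section{Encoding equations in a deflation problem}\label{sec:encode}

In this section $K$ is $\Qp$ or $\Fp(\!(\pi)\!)$. We construct a family of matrices with eigenvalues in $m$ conjugate clusters of $\ell$ each, where $\ell$ is a large prime. Near one cluster, the characteristic polynomial looks like $z^\ell-\gamma$, where $\gamma$ depends on the unknown digits. Ramification forces irreducibility unless $\gamma$ is integral. The interaction between the clusters contributes a quadratic term to $\gamma$, and we are able to prescribe this term. Afterwards we realize the family as a set of lifts, and reduce the precision to two digits.

\subsection{Bilinear systems}

The input is an integer $\tau\geq0$ and a system
\begin{equation}\label{eq:system}
\xi^TQ_\nu\,\eta=r_\nu\qquad(1\leq\nu\leq s)
\end{equation}
in unknown vectors $\xi,\eta$ of length $k$. Here $k,s\geq1$, $Q_\nu\in\M_k(\Z)$ and $r_\nu\in\Z$. An \emph{approximate solution} is a pair $\xi,\eta\in\pi^{-\tau}\OO^k$ with $\xi^TQ_\nu\eta-r_\nu\in\pi\OO$ for all $\nu$. The case $\tau>0$ is only needed for Theorem~\ref{thm:approx}(b).

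Put $q:=2k+1$, and choose $m\in\{q(s+1),\,q(s+1)+1\}$ prime to $p$. Note that $m\geq6$. Put
\[
\lambda:=2\tau+2,\qquad h:=2m\lambda,
\]
and choose a prime $\ell\neq p$ with $2mh<\ell<8mh$. Let $L:=K(\alpha)$, where $\alpha^m=\pi$. Its ring of integers is $\OO_L=\bigoplus_{j<m}\OO\alpha^j$. For each $m$-th root of unity $\zeta$, let $\sigma_\zeta$ be the embedding of $L$ with $\sigma_\zeta(\alpha)=\zeta\alpha$. It acts on $L(t)$ through the coefficients. We have $v(1-\zeta)=0$ for $\zeta\neq1$.

Our parameter is a matrix $\Delta$ over $K$ with $v(\Delta)\geq-\tau$. Its rows are indexed by $-1,0,\ldots,k$ and its columns by $0,\ldots,2k-1$. Define the vectors
\[
x:=(1,\alpha,\ldots,\alpha^{2k-1})^T,\qquad y:=(y_{-1},y_0,\ldots,y_k)^T=(\alpha,1,0,\ldots,0)^T .
\]
Let $\Gamma(t)$ be the matrix of the same shape as $\Delta^T$ with entries
\[
\Gamma_{2j-1,\,i}(t):=\sum_{\nu=1}^s(Q_\nu)_{ji}\,t^{\nu q}\qquad(1\leq i,j\leq k),
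\]
and with all other entries zero. Put $r:=\sum_\nu r_\nu\alpha^{\nu q}$ and
\begin{equation}\label{eq:gamma}
\gamma(\Delta):=1+\pi^{-1}\big(y^T\Delta\,\Gamma(\alpha)\,\Delta x-r\big)+\pi^{-h-1}\,y^T\Delta x\ \in L .
\end{equation}
We always have $v(\gamma(\Delta))\geq-2h>-\ell/m$.

\begin{lemma}\label{lem:gamma}
If \eqref{eq:system} has a solution over $\OO$, then $\gamma(\Delta)=1$ for some integral $\Delta$. If $v(\gamma(\Delta))\geq0$ for some $\Delta$ with $v(\Delta)\geq-\tau$, then \eqref{eq:system} has an approximate solution.
\end{lemma}

\begin{proof}
Given a solution, put $\Delta_{0,2j-1}:=\xi_j$, $\Delta_{-1,2j-2}:=-\xi_j$ and $\Delta_{i,0}:=\eta_i$ for $1\leq i,j\leq k$. Let the other entries be zero. Then $y^T\Delta x=0$, $(y^T\Delta)_{2j-1}=\xi_j$ and $(\Delta x)_i=\eta_i$. So $y^T\Delta\Gamma(\alpha)\Delta x=r$, and $\gamma(\Delta)=1$.

Conversely, given $\Delta$, put $\xi_j:=\Delta_{0,2j-1}$ and $\eta_i:=\Delta_{i,0}$. The product $(y^T\Delta)_{2j-1}(\Delta x)_i$ is a polynomial in $\alpha$ over $K$ of degree less than $q$, with constant term $\xi_j\eta_i$. The element $y^T\Delta x$ also has degree less than $q$. Thus every power of $\alpha$ in \eqref{eq:gamma} has exponent less than $q(s+1)\leq m$. For $1\leq\nu\leq s$, the coefficient of $\alpha^{\nu q}$ is $\pi^{-1}(\xi^TQ_\nu\eta-r_\nu)$. If $\gamma(\Delta)\in\OO_L$, these coefficients lie in $\OO$.
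\end{proof}

\subsection{A family with a prescribed second order term}

We first write $\Gamma(\alpha)$ as a sum over the non-trivial embeddings. Let $f=(f_{-1},\ldots,f_k)^T$ be given by
\[
f_i(t):=\frac1m\sum_{j=0}^{2k-1}\Gamma_{ji}(t)\big(\alpha^{-j}-\alpha\,t^{-j-1}\big).
\]
Since $t^q$ divides $\Gamma$, we have $f_i\in\OO_L[t/\alpha]$. Moreover
\[
(\sigma_\zeta f_i)(\alpha)=\frac1m\sum_j\Gamma_{ji}(\alpha)\,\alpha^{-j}(\zeta^{-j}-\zeta),
\]
which vanishes for $\zeta=1$. As $2k<m$, orthogonality of characters gives
\begin{equation}\label{eq:fourier}
\sum_{\zeta\neq1}\sigma_\zeta(x)\,(\sigma_\zeta f)(\alpha)^T=\Gamma(\alpha).
\end{equation}

Let $\psi:=(t^m-\pi)/(t-\alpha)$, and let $H$ be the vector of remainders of $(t-\alpha)^mf$ modulo $\psi$. The polynomial $\psi/\alpha^{m-1}$ is monic and integral in $t/\alpha$, and $(t-\alpha)^m=\pi(t/\alpha-1)^m$. So the entries of $H$ lie in $\pi\OO_L[t/\alpha]$, and they have degree at most $m-2$. For $\zeta\neq1$ the polynomial $\sigma_\zeta\psi$ vanishes at $\alpha$, so that
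\begin{equation}\label{eq:H}
(\sigma_\zeta H)(\alpha)=(\alpha-\zeta\alpha)^m\,(\sigma_\zeta f)(\alpha).
\end{equation}
Now define
\[
P:=(t-\alpha)^\ell-\pi^{\lambda\ell}(1-r/\pi),\qquad
u:=\pi^{\lambda\ell-h-1}\,y+\pi^h(t-\alpha)^{\ell-m}H .
\]
The entries of $u$ have degree at most $\ell-2$.

Let $V:=L[t]/(P)$, which has dimension $n:=m\ell$ over $K$. We represent its elements by polynomials of degree less than $\ell$. Let $B_0$ be multiplication by $t$ on $V$. Let $X\colon K^{k+2}\to V$ send $e_i$ to $u_i$. Let $Y\colon V\to K^{2k}$ send a polynomial whose $t^{\ell-1}$-coefficient is $c$ to $\Tr_{L/K}(cx)$. Then $YX=0$. Also $Y$ is onto, because $L/K$ is separable and the entries of $x$ are linearly independent over $K$. We write $\chi_\Delta$ for the characteristic polynomial of $B_0+X\Delta Y$.

\begin{proposition}\label{prop:family}
Let $v(\Delta)\geq-\tau$ and put $\gamma:=\gamma(\Delta)$. Let $\tilde\chi\in K[t]$ be monic of degree $n$, with $\tilde\chi-\chi_\Delta\in\pi^{(\lambda+1)\ell}\OO[t]$. If $v(\gamma)<0$, then $\tilde\chi$ is irreducible over $K$. If $\gamma=1$, then $\tilde\chi$ is reducible over $K$.
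\end{proposition}

\begin{proof}
The $t^{\ell-1}$-coefficient of $t^ju_i\bmod P$ is the coefficient of $t^{-j-1}$ in the expansion of $u_i/P$ at infinity. Hence
\[
Y(tI-B_0)^{-1}X=\frac{xu^T}{P}+G,\qquad\text{where }G:=\sum_{\zeta\neq1}\sigma_\zeta\Big(\frac{xu^T}{P}\Big).
\]
We also have $\chi_{B_0}=\prod_\zeta\sigma_\zeta P$. Let $w$ be the Gauss valuation of $D(\alpha,\rho)$, where
\[
\rho:=\lambda+\min\{0,v(\gamma)\}/\ell\ \in\ (\lambda-1/m,\ \lambda].
\]
Then $w(t/\alpha-1)=\rho-1/m>\lambda-1$.

\emph{Step 1: we show that $w(G-\pi^h\Gamma(\alpha))>h+\lambda-1$.} Let $\zeta\neq1$. We have $w(t-\zeta\alpha)=1/m$ and $\lambda\ell-1-\ell/m\geq\ell$. So $\sigma_\zeta P=(t-\zeta\alpha)^\ell(1+\delta)$, with $w(\delta)\geq\ell>\lambda$. Next,
\[
\frac{\sigma_\zeta u}{(t-\zeta\alpha)^\ell}=\frac{\pi^{\lambda\ell-h-1}\sigma_\zeta y}{(t-\zeta\alpha)^\ell}+\pi^h\,\frac{\sigma_\zeta H/\pi}{(t/\alpha-\zeta)^m}.
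\]
The first term has valuation at least $\ell-h>h+\lambda$. The last fraction is a quotient of integral polynomials in $t/\alpha$, and its denominator is a unit at $t=\alpha$. So it differs from its value at $t=\alpha$ by an element of valuation at least $w(t/\alpha-1)>\lambda-1$. By \eqref{eq:H}, that value is $(\sigma_\zeta f)(\alpha)$. Summing over $\zeta$ and using \eqref{eq:fourier} proves the claim.

\emph{Step 2: the leading term of $\tilde\chi$.} By Step~1 we have $w(\Delta G)\geq h-\tau>0$. So $I-\Delta G$ is invertible, and its determinant is $\sim1$. Two applications of the identity $\det(I-A_1A_2)=\det(I-A_2A_1)$ give
\begin{equation}\label{eq:det}
\chi_\Delta=\Big(\prod_{\zeta\neq1}\sigma_\zeta P\Big)\cdot\det(I-\Delta G)\cdot\Big(P-u^T(I-\Delta G)^{-1}\Delta x\Big).
\end{equation}
The first factor is $\sim\psi(\alpha)^\ell$. For the third, write
\[
(I-\Delta G)^{-1}\Delta x=\Delta x+\pi^h\Delta\Gamma(\alpha)\Delta x+\varepsilon .
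\]
The error $\varepsilon$ is the sum of $\Delta(G-\pi^h\Gamma(\alpha))\Delta x$ and $(I-\Delta G)^{-1}(\Delta G)^2\Delta x$. The first has valuation greater than $h+\lambda-1-2\tau=h+1$. The second has valuation at least $2h-3\tau>h+1$. So the $y$-part of $u$ contributes to $u^T(I-\Delta G)^{-1}\Delta x$ the quantity
\[
\pi^{\lambda\ell}\big(\pi^{-h-1}y^T\Delta x+\pi^{-1}y^T\Delta\Gamma(\alpha)\Delta x\big),
\]
up to an error of valuation greater than $\lambda\ell\geq\ell\rho$. The contribution of the $H$-part of $u$ has valuation at least $h+(\ell-m)\rho-\tau$. This also exceeds $\ell\rho$, because $h>m\lambda+\tau$.

The third factor of \eqref{eq:det} is therefore $\sim(t-\alpha)^\ell-\pi^{\lambda\ell}\gamma$, a polynomial of valuation exactly $\ell\rho$. In particular $w(\chi_\Delta)=\ell(m-1)/m+\ell\rho<(\lambda+1)\ell$. Thus
\begin{equation}\label{eq:leading}
\tilde\chi\ \sim\ \chi_\Delta\ \sim\ \psi(\alpha)^\ell\big((t-\alpha)^\ell-\pi^{\lambda\ell}\gamma\big)\qquad\text{on }D(\alpha,\rho).
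\end{equation}

\emph{Step 3: conclusion.} Suppose that $v(\gamma)<0$. By \eqref{eq:leading}, the polynomial $\tilde\chi$ has a root $\theta$ with $v(\theta-\alpha)=\rho$. Then $v(\theta)=1/m$ and $v(\theta^m-\pi)=\rho+(m-1)/m$. So the value group of $K(\theta)$ contains $1/m$ and $v(\gamma)/\ell$. The integer $mv(\gamma)$ lies strictly between $-\ell$ and $0$, and $\ell$ is prime. Hence the value group contains $1/(m\ell)$, so $[K(\theta):K]\geq n$ and $\tilde\chi$ is irreducible.

Suppose that $\gamma=1$. Then $\tilde\chi(\alpha+\pi^\lambda z)/(\psi(\alpha)^\ell\pi^{\lambda\ell})$ lies in $\OO_L[z]$ and reduces to $z^\ell-1$. Since $\ell\neq p$, Hensel's lemma gives a root of $\tilde\chi$ in $L$. As $[L:K]<n$, the polynomial $\tilde\chi$ is reducible.
\end{proof}

\subsection{Passing to a flat precision}

In a suitable basis, the perturbations $X\Delta Y$ become the only ones that matter.

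\begin{proposition}\label{prop:flat}
In deterministic time polynomial in $\tau$, $\log p$ and the size of \eqref{eq:system}, one can compute an integer $e>\tau$ in unary and a matrix $B\in\pi\M_n(\OO)$ modulo $\pi^e$ such that:
\begin{enumerate}[(a)]
\item if \eqref{eq:system} has a solution over $\OO$, then $B$ deflates at precision $e$;
\item if $B$ deflates at precision $e-\tau$, then \eqref{eq:system} has an approximate solution.
\end{enumerate}
For $K=\Fp(\!(\pi)\!)$, the numbers $n$ and $e$ are bounded by a polynomial in $k,s,\tau$ that does not depend on $p$.
\end{proposition}

\begin{proof}
Replace the columns of $X$ by a basis of the $\OO$-module that they span, and adjust the number of rows of $\Delta$. For each $j$, this does not change the set $\{X\Delta Y:v(\Delta)\geq j\}$. Since $YX=0$ and $Y$ is onto, there is a basis of $V$ made of three groups. The first group consists of the columns of $X$. The second completes it to a basis of $\ker Y$. The third is mapped by $Y$ to the standard basis. In this basis, $X\Delta Y$ has $\Delta$ as its top right block and is zero elsewhere.

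Let $B_1$ be the matrix of $B_0$ in this basis. In the basis $\alpha^it^j$, the entries of $B_0$, $X$ and $Y$ are Laurent polynomials in $\pi$ of polynomial size, with coefficients in the image of $\Z[1/m]$. So $B_1$ can be computed by exact linear algebra over $\mathbb Q$ or $\Fp(\pi)$. Cramer's rule gives a polynomially bounded integer $\beta\geq\tau$ with $v(B_1)\geq-\beta$. Over $\Fp(\pi)$ the bound involves only degrees, so it is independent of $p$. Put
\[
\omega:=(\lambda+1)\ell+n\beta,\qquad S:=\diag(\pi^\omega I,\ I,\ \pi^{-\omega}I),\qquad\mu:=2\omega+\beta+1,
\]
where the blocks of $S$ correspond to the three groups. Let $B:=\pi^\mu SB_1S^{-1}$ and $e:=\mu+2\omega$. Then $v(B)\geq1$.

The map $\tilde B\mapsto\pi^{-\mu}S^{-1}\tilde BS$ preserves reducibility of the characteristic polynomial. For $0\leq j\leq\tau$, it sends the lifts of $B+O(\pi^{e-j})$ onto
\[
B_1+\pi^{2\omega-j}S^{-1}\M_n(\OO)S .
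\]
The top right block of the perturbation is an arbitrary matrix of valuation at least $-j$. All other blocks have valuation at least $\omega-j$.

For $j=0$, this set contains $B_0+X\Delta Y$ for every integral $\Delta$. So (a) follows from Lemma~\ref{lem:gamma}, Proposition~\ref{prop:family} and Lemma~\ref{lem:lifts}. For $j=\tau$, each member of the set is congruent modulo $\pi^{\omega-\tau}$ to some $B_0+X\Delta Y$ with $v(\Delta)\geq-\tau$, and it has valuation at least $-\beta$. The coefficients of its characteristic polynomial then differ from those of $\chi_\Delta$ by elements of valuation at least $\omega-\tau-(n-1)\beta\geq(\lambda+1)\ell$. If that polynomial is reducible, then $v(\gamma(\Delta))\geq0$ by Proposition~\ref{prop:family}. Lemma~\ref{lem:gamma} now gives (b).
\end{proof}

\subsection{Passing to two digits}

The last step exchanges the roles of the operator and the uniformizer. Let $\Lambda:=\Fp[t]/(t^e)$ and $A\in\GL_n(\Lambda)$. Lift $A$ to an integer matrix polynomial $A(t)$ of degree less than $e$. Let $M\in\M_{en}(\Z)$ be the block companion matrix of $t^eI-pA(t)$. It is nilpotent modulo $p$.

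\begin{lemma}\label{lem:two}
The matrix $M$ deflates at precision $2$ if and only if $A$ preserves a non-zero proper direct summand of $\Lambda^n$.
\end{lemma}

\begin{proof}
Modulo $p^2$, the matrix $M$ is multiplication by $t$ on the free $\Z/p^2$-module
\[
Z:=(\Z/p^2)[t]^n\big/\big(t^eI-pA(t)\big)(\Z/p^2)[t]^n .
\]
We have $Z/pZ=\Lambda^n$, and multiplication by $p$ identifies $\Lambda^n$ with $pZ$. If $z\in Z$ has image $\bar z\in\Lambda^n$, then
\begin{equation}\label{eq:swap}
t^ez=p\cdot A\bar z .
\end{equation}
In particular $t^{2e}Z=0$.

Let $\overline W$ be an $A$-stable summand of $\Lambda^n$, and lift a $\Lambda$-basis of it to elements $z_i\in Z$. The elements $t^jz_i$ with $0\leq j<e$ are linearly independent modulo $p$. So they span a $\Z/p^2$-direct summand $W$ of $Z$ with image $\overline W$. By \eqref{eq:swap} we have $t^ez_i\in pW$, so $W$ is stable under $t$.

Conversely, let $W$ be a $t$-stable $\Z/p^2$-direct summand of $Z$, with image $\overline W=W/pW$. We have $t^eW\subseteq W\cap pZ=pW$. By \eqref{eq:swap}, this says that $A\overline W\subseteq\overline W$. As $A$ is invertible, equality holds, and so $t^eW=pW$. Let $l_j$ be the length of $t^jW/t^{j+1}W$. This sequence is non-increasing, and
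\[
\sum_{0\leq j<e}l_j=\operatorname{length}(W/pW)=\operatorname{length}(pW)=\sum_{e\leq j<2e}l_j .
\]
Hence $l_0=\cdots=l_{2e-1}$, which shows that $\overline W=W/t^eW$ is a free $\Lambda$-module. Since $\Lambda$ is self-injective, $\overline W$ is a direct summand of $\Lambda^n$.

In both directions, $W$ is non-zero and proper exactly when $\overline W$ is.
\end{proof}

\section{The main algorithm}\label{sec:main}

Algorithm~\ref{algo:main} applies Proposition~\ref{prop:guard} to one diagonal block at a time. To \emph{split} a block $B$ using a lift $B'$ with reducible characteristic polynomial, we deflate $B'$ at precision $N$ by Lemma~\ref{lem:exact}(a). We then apply this change of basis to $U$ and to the block row and block column of $B$, working modulo $p^N$. The other diagonal blocks are not affected.

\begin{algorithm}[h]
\caption{\texttt{certified\_block\_schur}}\label{algo:main}
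\begin{algorithmic}[1]
\REQUIRE $M+O(p^N)$, an $n\times n$ matrix over $\Zp$.
\ENSURE Matrices $T$ and $U$ as in Theorem~\ref{thm:easy}.
\STATE Set $U:=I$ and $T:=M\bmod p^N$, viewed as a single unmarked block
\WHILE{$T$ has an unmarked diagonal block $B$ of size $d\geq2$}
\IF{$\chi_B$ is reducible over $\Qp$}
\STATE Split $B$ using $B$
\ELSE
\STATE Compute a pivot $(i,j)$ and set $E:=p^Ne_je_i^T$
\STATE Choose $c\in\{0,\ldots,2d-2\}$ minimizing $v(\disc\chi_{B+cE})$
\IF{some $B'\in\{B+E,\ B+cE\}$ has $\chi_{B'}$ reducible over $\Qp$}
\STATE Split $B$ using $B'$
\ELSE
\STATE Replace $B$ by $B+cE$ and mark it
\ENDIF
\ENDIF
\ENDWHILE
\RETURN $T$, $U$
\end{algorithmic}
\end{algorithm}

\subsection{Proofs of the main theorems}

\begin{theorem}\label{thm:hard}
\hardTheorem
\end{theorem}

\begin{proof}
A quadratic system in variables $z_1,z_2,\ldots$ is converted to the form \eqref{eq:system} as follows. Introduce unknowns $\xi_i,\eta_i$ for $i\geq0$, and the equations $\xi_0\eta_0=1$ and $\xi_i\eta_0-\xi_0\eta_i=0$. In the given equations, replace the monomial $z_i$ by $\xi_i\eta_0$ and the monomial $z_iz_j$ by $\xi_i\eta_j$. A solution $z$ gives the solution $\xi=\eta=(1,z)$. Conversely, a solution $(\xi,\eta)$ gives the solution $z_i:=\xi_i\eta_0$, since then $z_iz_j=\xi_i\eta_0\xi_0\eta_j=\xi_i\eta_j$.

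Apply Proposition~\ref{prop:flat} with $K=\Fp(\!(\pi)\!)$ and $\tau=0$. A solution over $\Fp$ is a solution over $\OO$, and an approximate solution reduces to a solution over $\Fp$. So $B$ deflates at precision $e$ if and only if the system is solvable. The matrix $A:=I+B$ is invertible modulo $\pi^e$, and it has the same stable summands as $B$. After renaming $\pi$ as $t$, Lemma~\ref{lem:two} gives the required matrix $M$.

Positive one-in-three satisfiability is NP-complete \cite{Sch}. Over any field, it is expressed by the equations $z_i^2=z_i$ for each variable, together with $z_i+z_j+z_k=1$ and $z_iz_j=0$ for each clause $(i,j,k)$. This proves NP-hardness at precision $2$ for any fixed prime. The size of $M$ has a polynomial bound that does not depend on $p$. So we may instead take for $p$ the first prime above both this bound and $5$. For $N>2$, the matrix $p^{N-2}M$ deflates at precision $N$ if and only if $M$ deflates at precision $2$. The decision problem is in NP, because $U$ modulo $p^N$ is a witness.

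Finally, by Lemma~\ref{lem:lifts}, a solution to Problem~\ref{prob} with $g=0$ has more than one diagonal block exactly when the input deflates at precision $N$.
\end{proof}

\begin{theorem}\label{thm:easy}
\easyTheorem
\end{theorem}

\begin{proof}
Algorithm~\ref{algo:main} maintains the relation $MU=UT+O(p^N)$, with $U\in\GL_n(\Zp)$ and $T$ block upper triangular. Each pass through the loop splits or marks a block, so there are fewer than $2n$ passes. Unmarked blocks have entries in $[0,p^N)$. Hence each pass takes expected polynomial time, by Lemma~\ref{lem:exact}(a). At the end, every block either has size one or satisfies the conclusion of Proposition~\ref{prop:guard}. For the last statement, note that $v_p(d)\leq\lfloor\log_pn\rfloor$, and that $g(d)=1$ when $p\geq7$ and $p\nmid d$.
\end{proof}

\begin{theorem}\label{thm:approx}
\approxTheorem
\end{theorem}

\begin{proof}
(a) Let $B$ be an integer lift of $M+O(p^{3N+1})$. If $\chi_B$ is irreducible modulo $p$, then $M$ is irreducible at every precision. Otherwise we test the characteristic polynomials of $B$, $B+E$ and $B^\ast$ in turn. If one of them is reducible, Lemma~\ref{lem:exact}(a) deflates $M$ at precision $N$. If none is, Proposition~\ref{prop:three} applies.

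(b) Take the bilinear system obtained from an instance of one-in-three satisfiability in the proof of Theorem~\ref{thm:hard}. Apply Proposition~\ref{prop:flat} with $K=\Qp$, and put $M:=B$ and $N:=e$. A satisfying assignment gives an exact integer solution, and then $M$ deflates at precision $N$.

Suppose that $M$ deflates at precision $N-\tau$. Then there are vectors $\xi,\eta$ over $\Qp$ that satisfy all the equations modulo $p\Zp$. Rescaling them by inverse factors, we may assume that $\xi_0=1$. Then $\eta_0\in1+p\Zp$, and modulo $p\Zp$ we have $\eta_i\equiv\xi_i\eta_0$ and $\xi_i\eta_i\equiv\xi_i\eta_0$. If $v(\xi_i)<0$, the first congruence gives $v(\xi_i\eta_i)=2v(\xi_i)$, which contradicts the second. So $\xi$ and $\eta$ are integral. They reduce to a solution over $\Fp$, and the instance is satisfiable.
\end{proof}

\section{Practicality and open questions}\label{sec:practical}

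Guard digits measure the precision of the output. Internally, Algorithm~\ref{algo:main} works with exact characteristic polynomials, whose coefficients have about $nN$ digits. We have not implemented it, and we do not claim that it competes with the $QR$-iteration of \cite{KV} on the matrices which that iteration fully decomposes. Its natural use is on the diagonal blocks that the iteration leaves behind.

Two questions remain open. For $p\leq\max\{n,5\}$, we do not know the least number of guard digits that permits a polynomial time algorithm. The term $v_p(d)$ enters through the bound on $\omega$ in Proposition~\ref{prop:guard}. It concerns clusters whose size is divisible by $p$, which is also where the trace shift of \cite[Section~4.2]{KV} loses digits. We also do not know the best factor that can replace $3$ in Theorem~\ref{thm:approx}(a).

\end{document}
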